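# CERTIFY WITHOUT FREEZING: RELEASE TIMING AND THE PRICE OF MANY VERIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a service tests a generator's outputs in order and then serves the next output untested. For each of $k$ verifiers, it promises that the probability of serving a failure is at most $(1-p)\mathbb P(\text{release})+\alpha$. For one verifier, *Certify the Event* obtains this contract by freezing the generator. We determine what freezing is worth when the generator may drift arbitrarily but cannot tell a test from the service request. Cost is the worst-case expected number of tested outputs on iid streams whose pass rates are all at least $m$, for fixed $0<p<m<1$.

We characterize all drift-valid rules: their release probabilities are the stakes of one gambler who keeps $k$ accounts solvent. With one verifier, drift costs nothing to first order as $\alpha\to0$. With two, it costs strictly more. As $k\to\infty$ and $\alpha\to0$ at any relative rates, the optimal cost is
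$$(1+o(1))\,\frac{\log k\,\log(1/\alpha)}{c(m,p)}$$
for an explicit constant $c(m,p)$, whereas a frozen generator needs only $O(\log k+\log(1/\alpha))$. When $\log(1/\alpha)\le\sqrt k$, guarding against a single change in one pass rate already forces the product order.

## 1 INTRODUCTION

Test results describe outputs that have already been produced, but a service contract concerns the next one. Anonymous (2026), cited below as CTE, connects the two by freezing the evidence, decoder, verifier, and ordering law. Its direct gate certifies the pass rate of that frozen state, and its Eq. (3) deduces a bound on the probability of accepting and then serving a failure. Its Appendix G warns that an undeclared change voids this bound.

The warning is correct for that gate. We ask whether another rule can keep the served-output contract without freezing, and at what cost. We allow several verifiers, since a service may promise separate pass rates for correctness, format, safety, and other checks.

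There are two main answers. First, for one verifier and $\alpha\le p$, CTE's gate can be converted into a randomized rule that keeps the contract on every sequence and releases before the gate would accept. Second, this improvement does not extend to several verifiers. Under freezing, the costs of confidence and of multiplicity add. Under drift they multiply, and we find the sharp constant. This product law, Theorem 3, is our main result.

## 2 CONTRACT, OBSERVATION UNIT, AND MATCHED COMPARISONS

Let $X_t\in\{0,1\}^k$ be the verdicts that output $t$ would receive if testing never stopped. A *rule* is a stopping time $\tau\in\{0,1,\dots,\infty\}$ based on the verdicts and a private random seed. It tests $\tau$ outputs and, if $\tau<\infty$, serves output $N=\tau+1$. The seed is independent of the sequence $X$, which expresses that test and service requests look alike. For $p,\alpha\in(0,1)$, the contract is
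$$\mathbb P(\tau<\infty,\ X_{N,j}=0)\le(1-p)\,\mathbb P(\tau<\infty)+\alpha,\qquad j=1,\dots,k.\tag{1}$$
The case $k=1$ is CTE's Eq. (3).

A rule is *frozen-valid* if (1) holds whenever the vectors $X_t$ are iid. It is *drift-valid* if (1) holds for every law of $X$. The latter covers generators that know the rule and react to past verdicts.

Fix $m\in(p,1)$. Let $\mathcal P_k(m)$ contain the iid laws whose $k$ pass rates are all at least $m$, with any dependence among the verifiers. Define
$$\mathfrak T^{\rm dr}_k(\alpha)=\inf_{\tau\text{ drift-valid}}\ \sup_{P\in\mathcal P_k(m)}\mathbb E_P\tau,$$
and define $\mathfrak T^{\rm fr}_k(\alpha)$ likewise for frozen-valid rules. Both costs count tested outputs on the same favorable streams. All our lower bounds hold at the single law $P_m$ under which all bits are independent $\mathrm{Ber}(m)$.

Write $A=\log(1/\alpha)$, $d(a,b)=\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))$, and $d=d(m,p)$. Asymptotic statements keep $m$ and $p$ fixed.

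**Proposition 1 (Frozen baseline).** *For $\alpha\le1/2$, $\mathfrak T_k^{\rm fr}(\alpha)=O(A+\log k)$. For every fixed $k$, $\mathfrak T_k^{\rm fr}(\alpha)\sim A/d$ as $\alpha\to0$.*

This is classical sequential testing (Wald, 1945) combined with the intersection–union principle (Berger, 1982). Appendix A records the proof.

Table 1: Nearby results, arranged by sampling model and guarantee.

| Work | Sampling model | Guarantee |
|---|---|---|
| CTE | Iid draws from a frozen state | Pass rate of the state, and hence (1) |
| Drucker (2013) | One arbitrary bit sequence with a density promise | Prediction of one unseen bit |
| Zhu & Hayashi (2019); Li et al. (2022) | Adversarial batch, randomly permuted | Conditional quality of a held-out item |
| Bharti et al. (2026); Sandoval et al. (2026) | Several streams | Rejection of a global null |
| This work | Arbitrary verdict vectors in time order | Eq. (1) for all $k$ verifiers at one release time |

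The closest predecessor is Drucker (2013). He showed that random timing permits reliable prediction of one bit of an adversarial sequence, and his chip-stack strategy lets earlier successes pay for later failures. The possibility of such a guarantee for one verifier is therefore due to him. Qiao & Valiant (2019) study the related problem of predicting a window average. The batch results use random access to items already produced, which our rules lack. In global-null testing, evidence from one stream is enough, whereas (1) must hold for every verifier.

We also use standard betting ideas (Ville, 1939; Kelly, 1956). Under drift, betting bounds are known to control weighted averages of past means; see, for example, Balachandran (2026). Our contributions are the exact description of valid release rules and the matching cost bounds. We know of no earlier lower bound in this setting that multiplies $\log k$ by $\log(1/\alpha)$.

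## 3 GEOMETRY OF VALID RELEASE RULES

A *stake plan* chooses numbers $h_t=h_t(X_1,\dots,X_{t-1})\ge0$. Its total stake and its $k$ accounts are
$$S_t=\sum_{s\le t}h_s,\qquad W_{t,j}=\alpha+\sum_{s\le t}h_s(X_{s,j}-p).\tag{2}$$
The plan is *solvent* if $W_{t,j}\ge0$ for all $t$ and $j$ on every sequence. Equivalently, $p\,h_t\le\min_jW_{t-1,j}$ always holds. To turn a plan into a rule, draw a private uniform $U\in(0,1)$ and set
$$N=\inf\{t:S_t\ge U\},\qquad\tau=N-1.\tag{3}$$
The stake $h_t$ is known before $X_t$, so output $N$ is served untested.

**Theorem 1 (Valid rules are solvent plans).** *Every solvent plan gives a drift-valid rule through (3). Conversely, for every drift-valid rule there is a solvent plan with $S_\infty\le1$ that gives the same law of $\tau$ on every sequence.*

On a fixed sequence, the slack in (1) equals the final balance of the account whose stakes are the release probabilities. Appendix A gives the argument. In particular, the first nonzero stake is at most $\alpha/p$. Thus a deterministic drift-valid rule never releases when $\alpha<p$.

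### 3.1 One verifier

CTE's direct gate works in rounds $i=0,1,\dots$ with weights $w_i$ summing to one. In round $i$ it computes a mixture $T_i$ of likelihood ratios of $\mathrm{Ber}(\theta)$ to $\mathrm{Ber}(p)$, over $\theta\in(p,1]$. It accepts when $w_iT_i\ge1/\alpha$.

**Theorem 2 (One verifier needs no freezing).** *Let $k=1$.*

*(a) Suppose $\alpha\le p$. For any predictable choice of rounds and priors in the direct gate, there is a drift-valid rule with $\tau\le n-1$ on every sequence on which the gate accepts after $n$ tests in total.*

*(b) For every $\alpha\in(0,1)$,*
$$\frac1d\log\frac{pd}{4\alpha}-\frac12\ \le\ \mathfrak T_1^{\rm dr}(\alpha)\ \le\ \frac1d\log\Big(1+\frac{m-p}{2\alpha}\Big).\tag{4}$$

The construction uses the gate's own bets as release probabilities. Appendix B proves both parts.

For example, stake $h_t=W_{t-1}/p$. On an all-success stream, $S_t=\alpha(p^{-t}-1)/(1-p)$. At $\alpha=.025$ and $p=.5,.8,.9,.95$, the rule tests at most $4,9,15,21$ outputs. The direct counts in CTE's Table 2 are $6,17,36,72$. That gate also certifies the frozen state, which ours does not; Section 5 explains why no rule can do so under arbitrary drift.

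## 4 EVIDENCE COST WITH SEVERAL VERIFIERS

### 4.1 The sharp product law

For $u>0$ and $0<r<m$, define
$$\kappa(u)=-\frac1u\log(1-m+me^{-u}),\qquad c(m,r)=\int_0^\infty(\kappa(u)-r)_+\,du.\tag{5}$$
The function $u\kappa(u)$ is strictly concave and vanishes at zero, so $\kappa$ decreases strictly from $m$ to $0$. Hence $c(m,r)$ is positive, finite, and continuous in $r$. Write $H_k=\sum_{i=1}^k1/i$.

**Theorem 3 (Confidence and multiplicity multiply).** *Fix $0<p<m<1$. As $k\to\infty$ and $\alpha\to0$ at arbitrary relative rates,*
$$\mathfrak T_k^{\rm dr}(\alpha)=(1+o(1))\,\frac{\log k\,\log(1/\alpha)}{c(m,p)}.\tag{6}$$
*Moreover, for all $k,n\ge1$, $\alpha\in(0,1)$, and $\varepsilon\in(0,p)$, every drift-valid rule satisfies*
$$\mathbb E_{P_m}\tau\ge\frac{H_k}{c(m,p-\varepsilon)}\log\frac{\varepsilon}{2e\alpha}-1,\qquad P_m(\tau<n)\le\frac{\log2+n\,c(m,p-\varepsilon)/H_k}{\log(1+\varepsilon/\alpha)}.\tag{7}$$

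By Proposition 1, the ratio of drift cost to frozen cost is $\Omega(\min\{A,\log k\})$ in this limit, so it is unbounded. The second inequality in (7) shows that rare long delays are not the cause: with $o(A\log k)$ tests, the release probability tends to zero.

For a narrow margin, the expansion $\kappa(u)=m-m(1-m)u/2+O(u^2)$ gives
$$c(m,p)\sim\frac{(m-p)^2}{p(1-p)}\sim2d\qquad(m\downarrow p).$$
The cost in (6) is then about $\tfrac12\log k$ times the one-verifier cost.

The product arises because the stakes must grow from order $\alpha$ until they total order one. Each doubling puts substantial weight on recent verdicts. If it takes much fewer than $\log k$ steps, some verifier has a bad enough run to empty its account.

A rule may lower its stake whenever an account is threatened, so the lower bound must handle adaptive stakes. Appendix C constructs a potential that equals $H_k\log a$ when every account holds $a$. Its expected gain is at most $c$ per step, whatever the stake. Appendix D attains the same rate with geometrically increasing stakes and a protected reserve.

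### 4.2 Two verifiers and one undeclared change

A first-order loss does not require many verifiers.

**Proposition 2 (Strict separation from two verifiers onward).** *For every fixed $k\ge2$,*
$$\liminf_{\alpha\to0}\ \mathfrak T_k^{\rm dr}(\alpha)/A>1/d.$$
*Thus, for fixed $k$, $\mathfrak T_k^{\rm dr}(\alpha)\sim\mathfrak T_k^{\rm fr}(\alpha)$ as $\alpha\to0$ if and only if $k=1$.*

The product order also does not require elaborate drift. Fix $q\in[0,p)$. Let $P^{s,j}$ agree with $P_m$, except that verifier $j$ has pass rate $q$ after the deterministic time $s$.

**Proposition 3 (One change suffices).** *There is $c_0=c_0(m,p,q)>0$ with the following property for all sufficiently large $k$ and $A$. Every rule satisfying (1) under all the laws $P^{s,j}$, $s\ge0$, $j\le k$, has*
$$P_m\big(\tau\ge c_0\min\{A,\sqrt k\}\log k\big)\ge\tfrac12.$$

Appendix E proves both propositions.

## 5 DISCUSSION AND CONCLUSION

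The served-output contract survives drift, but a certificate for the current state does not. Let a hidden pass rate be redrawn independently at each step, equal to $p$ with probability $(1-m)/(1-p)$ and to $1$ otherwise. The verdicts are iid $\mathrm{Ber}(m)$. Any rule that releases almost surely on this stream serves from a null state with probability $(1-m)/(1-p)$, however small $\alpha$ is.

The product law depends on time order. Suppose instead that $2n$ outputs are generated in advance. Test a random half, and serve a random untested output if every tested pass rate is at least $(m+p)/2$. By Hoeffding's (1963) inequality for sampling without replacement, (1) holds with $\alpha=e^{-n(m-p)^2/8}$. On $\mathcal P_k(m)$, release fails with probability at most $ke^{-n(m-p)^2/2}$. So a batch of size $O(A+\log k)$ suffices.

CTE's served-output bound therefore extends to arbitrary drift at no first-order cost for exactly one verifier. For many verifiers, Theorem 3 gives the price. We have not determined the exact coefficient for fixed $k\ge2$, or the sharp constant under a single change.

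## REPRODUCIBILITY STATEMENT

All results are analytic and are proved in the appendices. No simulations or model experiments were run.

## AI USE STATEMENT

An AI system derived the results and wrote this manuscript.

## REFERENCES

Anonymous. Certify the event: Target geometry and measurement depth. Under review at ICLR 2027, 2026.

V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24(4), 1982.

B. Bharti, A. Pal, and J. Sulam. Global sequential testing for multi-stream auditing. arXiv:2602.21479, 2026.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

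J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4), 1956.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

Z. Li, H. Zhu, and M. Hayashi. Significance improvement by randomized test in random sampling without replacement. arXiv:2211.02399, 2022.

M. Qiao and G. Valiant. A theory of selective prediction. COLT, 2019.

R. J. Sandoval, I. Waudby-Smith, and M. I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

H. Zhu and M. Hayashi. Efficient verification of pure quantum states in the adversarial scenario. arXiv:1909.01900, 2019.

## A FROZEN BASELINE AND CHARACTERIZATION

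*Proof of Proposition 1.* Let $L_{n,j}$ be the likelihood ratio of $\mathrm{Ber}(m)$ to $\mathrm{Ber}(p)$ on the first $n$ verdicts of verifier $j$. Release when all $k$ ratios are at least $1/\alpha$. If verifier $j$ has pass rate above $p$, its clause in (1) is automatic. Otherwise $L_{n,j}$ is a nonnegative supermartingale, and Ville's inequality bounds the release probability by $\alpha$. The rule is therefore frozen-valid.

For $s\in(0,1)$, put
$$b_s=-\log[m^{1-s}p^s+(1-m)^{1-s}(1-p)^s]>0.$$
On $\mathcal P_k(m)$, Markov's inequality for $L_{n,j}^{-s}$ gives $\mathbb P(\tau>n)\le ke^{sA-nb_s}$. Hence
$$\mathbb E\tau\le1+(sA+\log k+1)/b_s.$$
Taking $s=1/2$ proves the first claim. Since $b_s/s\to d$ as $s\downarrow0$, the asymptotic upper bound also follows.

For the converse, change the first pass rate of $P_m$ to $q\in(0,p)$. Under this law, (1) forces $\mathbb P(\tau<\infty)\le\alpha/(p-q)$. If $\mathbb E_{P_m}\tau<\infty$, Wald's identity and data processing to the event $\{\tau<\infty\}$ give
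$$d(m,q)\,\mathbb E_{P_m}\tau\ge\log[(p-q)/\alpha].$$
Let $\alpha\to0$ and then $q\uparrow p$. □

*Proof of Theorem 1.* Run a rule on a fixed sequence $x$, and let $h_t$ be the probability that $N=t$. This depends only on $x_1,\dots,x_{t-1}$, and $\sum_th_t\le1$. For these stakes,
$$\mathbb P(N<\infty,\ x_{N,j}=0)-(1-p)\mathbb P(N<\infty)=\sum_th_t(p-x_{t,j})=\alpha-W_{\infty,j}.$$
The seed is independent of $X$. So the rule is drift-valid exactly when $W_{\infty,j}\ge0$ for every $x$ and $j$.

Solvency implies this condition. Conversely, continue any prefix of length $t$ by zero vectors. Then $W_{\infty,j}\le W_{t,j}$, so the condition implies solvency. Rule (3) with these stakes has $\mathbb P(N=t)=h_t$ on $x$, which proves the second assertion.

Now take any solvent plan, possibly with $S_\infty>1$. The release probabilities of (3) are $\min(S_t,1)-\min(S_{t-1},1)$. The corresponding accounts equal $W_{t,j}$ while $S_t\le1$. At the first $t$ with $S_t>1$, they lie between $W_{t-1,j}$ and $W_{t,j}$, and afterwards they are constant. They are therefore nonnegative, and the rule is drift-valid. □

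This validity argument is pathwise. It also applies when stakes use past side information, provided that $U$ is independent of the verdicts and side information jointly.

From now on, a given drift-valid rule is represented by (3) with $S_\infty\le1$. Both $\tau$ and $N$ are stopping times for $\mathcal F_t=\sigma(U,X_1,\dots,X_t)$.

## B ONE-VERIFIER BOUNDS

*Proof of Theorem 2(a).* Give each unstarted round the value $T_i=1$, and let each finished round keep its last value. Put $W=\alpha\sum_iw_iT_i$. Every likelihood factor has the form
$$1+\frac{\theta-p}{p(1-p)}(X_t-p),\qquad\theta>p.$$
Thus $W$ has the form (2) with predictable nonnegative stakes. It is nonnegative, so (3) is drift-valid.

If the gate accepts at test $n$, then $1\le W_n\le\alpha+(1-p)S_n$. Since $\alpha\le p$, this gives $S_n\ge1$ and $N\le n$. □

*Upper bound in (4).* Use the Kelly stake $h_t=W_{t-1}(m-p)/[p(1-p)]$. Then $W_t=\alpha L_t$, where $L_t$ is the likelihood ratio from Appendix A. By (3), $S_{\tau\wedge n}<U$. Under $P_m$, Wald's identity and Jensen's inequality give
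$$d\,\mathbb E(\tau\wedge n)=\mathbb E\log\frac{W_{\tau\wedge n}}\alpha\le\log\Big(1+\frac{(m-p)\mathbb ES_{\tau\wedge n}}\alpha\Big)\le\log\Big(1+\frac{m-p}{2\alpha}\Big).$$
Let $n\to\infty$. Each stake is nondecreasing in the past bits, so a monotone coupling extends the bound to pass rates above $m$. □

*Lower bound in (4).* Work under $P_m$ and assume $\mathbb EN<\infty$. Put
$$N_u=\inf\{t:S_t\ge u\},\qquad N'=N_{U/2},\qquad D=\mathbb E(N_{1/2}-N').$$
Since $N_u$ is nondecreasing in $u$,
$$\mathbb EN\ge\tfrac12\mathbb EN'+\tfrac12\mathbb EN_{1/2}=\mathbb EN'+D/2.\tag{8}$$

Solvency gives $\mathbb P(N'=t\mid X)\le2h_t\le2W_{t-1}/p$. Therefore
$$\mathbb E\log W_{N'-1}\ge\log(p/2)-\mathrm{Ent}(N'\mid X),$$
where Ent is Shannon entropy. Given $X$, the time $N_{1/2}$ is fixed. A nonnegative integer variable of mean $\mu$ has entropy at most that of the geometric law with that mean, which is at most $1+\log(1+\mu)$. Apply this to $N_{1/2}-N'$ and use Jensen's inequality:
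$$\mathbb E\log W_{N'-1}\ge\log(p/2)-1-\log(1+D).\tag{9}$$

The process $W_t$ is a martingale under iid $\mathrm{Ber}(p)$. So $W_t/(\alpha L_t)$ is a nonnegative mean-one martingale under $P_m$. Optional stopping, Jensen's inequality, and Wald's identity yield
$$\mathbb E\log W_{N'-1}\le-A+d\,\mathbb E(N'-1).$$
Together with (8) and (9), this gives
$$d\,\mathbb E\tau\ge A+\log(p/2)-1-\log(1+D)+dD/2.$$
Finally, use $\log(1+D)\le\frac d2(1+D)-1-\log\frac d2$. □

## C HARMONIC POTENTIAL AND THE LOWER BOUND

For $0<r<m$, put $\psi_r(u)=u(\kappa(u)-r)$. If $Y\sim\mathrm{Ber}(m)$, then
$$\mathbb Ee^{-u(Y-r)}=e^{-\psi_r(u)},\qquad\int_0^\infty\psi_r(u)_+\frac{du}u=c(m,r).\tag{10}$$
For $z\in[0,1]^k$ and $v\in(0,\infty)^k$, define
$$F(z)=\int_0^1\frac{1-\prod_j(1-sz_j)}s\,ds,\qquad\Phi(v)=\int_0^\infty\big[F(e^{-\theta}\mathbf 1)-F(e^{-\theta v})\big]\frac{d\theta}\theta,$$
where exponentials of vectors are taken coordinatewise.

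Integrating an exponential potential against $d\theta/\theta$ is a known device in online learning (Koolen & van Erven, 2015). Here $F$ plays the role of $\log(1+\sum_jz_j)$. Because $F$ is affine in each coordinate, its expectation under independent verdicts can be computed exactly.

**Lemma 1 (Growth limit for a common stake).** *The function $\Phi$ is finite and nondecreasing in each coordinate, and $\Phi(a\mathbf 1)=H_k\log a$. Let $Y$ have independent $\mathrm{Ber}(m)$ coordinates. If $h\ge0$ and $rh<\min_jv_j$, then*
$$\mathbb E\,\Phi\big(v+h(Y-r\mathbf 1)\big)-\Phi(v)\le c(m,r).$$

*Proof.* On the cube,
$$\partial_jF(z)=\int_0^1\prod_{i\ne j}(1-sz_i)\,ds\in[0,1].$$
So $F$ is nondecreasing, and the bracket defining $\Phi$ is at most $\sum_j|e^{-\theta}-e^{-\theta v_j}|$ in absolute value. This proves that the integral converges absolutely and that $\Phi$ is nondecreasing.

We have $F(0)=0$ and
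$$F(\mathbf 1)=\int_0^1\sum_{i=0}^{k-1}(1-s)^i\,ds=H_k.$$
Frullani's formula states that $\int_0^\infty[f(\theta)-f(a\theta)]\,d\theta/\theta=(f(0)-f(\infty))\log a$. Applied to $f(\theta)=F(e^{-\theta}\mathbf 1)$, it gives $\Phi(a\mathbf 1)=H_k\log a$.

We next claim that, whenever $\rho>0$ and both $z$ and $\rho z$ lie in the cube,
$$F(z)-F(\rho z)\le(-\log\rho)_+.\tag{11}$$
For $\rho\ge1$ this is monotonicity. For $\rho<1$, a change of variables gives
$$F(z)-F(\rho z)=\int_\rho^1\frac{1-\prod_j(1-sz_j)}s\,ds\le-\log\rho.$$

The lemma is trivial for $h=0$, so let $h>0$. Put $v'=v+h(Y-r\mathbf 1)$ and $z=e^{-\theta v}$. The coordinates of $e^{-\theta v'}$ are independent and lie in $[0,1]$. By (10), their mean vector is $e^{-\psi_r(\theta h)}z$, which therefore lies in the cube. Since $F$ is affine in each coordinate,
$$\mathbb EF(e^{-\theta v'})=F\big(e^{-\psi_r(\theta h)}z\big).$$
Apply (11) and integrate over $\theta$:
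$$\mathbb E\Phi(v')-\Phi(v)\le\int_0^\infty\psi_r(\theta h)_+\frac{d\theta}\theta=c(m,r).$$
The stake $h$ disappears because $d\theta/\theta$ is scale invariant. □

*Proof of (7) and the lower bound in (6).* Put $r=p-\varepsilon$ and
$$V_{t,j}=W_{t,j}+\alpha+\varepsilon S_t=2\alpha+\sum_{s\le t}h_s(X_{s,j}-r).\tag{12}$$
On every sequence, solvency and $S_t\le1$ give
$$\alpha+\varepsilon S_t\le V_{t,j}\le2\alpha+1.$$
In particular $rh_t<\min_jV_{t-1,j}$, and $\Phi(V_t)$ is bounded. By Lemma 1, $\Phi(V_t)-c(m,r)t$ is a supermartingale under $P_m$.

Also $\Phi(V_0)=H_k\log(2\alpha)$ and $\Phi(V_t)\ge H_k\log(\alpha+\varepsilon S_t)$. Optional stopping therefore gives, for every integrable stopping time $\sigma$,
$$H_k\,\mathbb E\log\frac{\alpha+\varepsilon S_\sigma}{2\alpha}\le c(m,r)\,\mathbb E\sigma.\tag{13}$$

For the first bound in (7), we may assume $\mathbb EN<\infty$. Take $\sigma=N$, and use $S_N\ge U$ and $\mathbb E\log U=-1$.

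For the second bound, take $\sigma=n$. Concavity gives $\log(1+\varepsilon S_n/\alpha)\ge S_n\log(1+\varepsilon/\alpha)$, and $\mathbb ES_n=P_m(\tau<n)$.

Finally, divide the first bound by $A\log k$, take the joint limit, and let $\varepsilon\downarrow0$. □

## D A MATCHING RELEASE RULE

*Proof of the upper bound in (6).* Fix $r\in(p,m)$, $\gamma\in(0,c(m,r))$, and $G>G_0:=\log[4/(r-p)]$. Set
$$g=\frac\gamma{\log k},\qquad n=\lceil G/g\rceil,\qquad\rho=\frac{r-p}4(1+g)^n.$$
As $k\to\infty$, $\log\rho\to G-G_0>0$. Take $k$ large enough that $\rho>1$ and $g\le r-p$.

**The plan.** Time is divided into epochs of $n$ steps. Each epoch starts with a floor $w$ such that every account holds at least $w$. The first floor is $\alpha$. Within an epoch, the scheduled stakes and their partial sums are
$$b_i=\frac{wg}4(1+g)^{i-1},\qquad B_i=\sum_{l\le i}b_l=\frac w4\big[(1+g)^i-1\big].$$
Thus $b_i=g(w/4+B_{i-1})$.

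Place the stake $b_i$ if every account would still hold at least $w/2$ after losing $pb_i$. At the first violation, stake zero for the rest of the epoch. The next floor is $\rho w$ if every account ends with at least $\rho w$, and $w/2$ otherwise. This plan is solvent on every sequence, so its rule is drift-valid.

**Good epochs raise the floor.** Index the verdicts from the start of the epoch. Call the epoch *good* if
$$\sum_{l\le i}b_l(r-X_{l,j})\le w/4\qquad\text{for all }i\le n,\ j\le k.\tag{14}$$
Suppose the epoch is good and the first $i-1$ stakes have been placed. Every account then holds at least $3w/4+(r-p)B_{i-1}$. Moreover,
$$pb_i\le g(w/4+B_{i-1})\le w/4+(r-p)B_{i-1}.$$
So stake $i$ is also placed. By induction all $n$ stakes are placed, and every account ends with at least
$$3w/4+(r-p)B_n\ge(r-p)(w/4+B_n)=\rho w.$$

**Most epochs are good.** Fix a law in $\mathcal P_k(m)$ and condition on the earlier epochs. Let $u_0$ solve $\kappa(u_0)=r$, and put $u_a=u_0(1+g)^{-a}$ for $a\ge1$. Since $\kappa$ is decreasing and $u_{a-1}-u_a=gu_a$,
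$$c(m,r)=\sum_{a\ge1}\int_{u_a}^{u_{a-1}}(\kappa(u)-r)\,du\le g\sum_{a\ge0}\psi_r(u_a).\tag{15}$$

Fix $i$ and $j$, and take $\theta=u_0/b_i$. Then $\theta b_l=u_{i-l}$. Because $\psi_r(u)\le u$, we also have
$$\frac{\theta w}4=\frac{u_0(1+g)^{1-i}}g=\sum_{a\ge i}u_a\ge\sum_{a\ge i}\psi_r(u_a).$$
For a pass rate at least $m$, the first identity in (10) holds as an upper bound. By Chernoff's inequality and (15), condition (14) fails at $(i,j)$ with probability at most
$$\exp\Big(-\frac{\theta w}4-\sum_{a=0}^{i-1}\psi_r(u_a)\Big)\le e^{-c(m,r)/g}=k^{-c(m,r)/\gamma}.$$
By a union bound, the epoch is good with probability at least $1-\beta$, where
$$\beta=nk^{1-c(m,r)/\gamma}\to0.$$
No independence among verifiers is used.

**Total cost.** The logarithm of the floor has conditional expected increment at least
$$\mu=(1-\beta)\log\rho-\beta\log2\ \longrightarrow\ G-G_0.$$
Let $J$ be the number of epochs until the floor first reaches at least $2$. Up to that time the floor is at most $2\rho$. For large $k$ we have $\mu>0$, so optional stopping and monotone convergence give
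$$\mu\,\mathbb EJ\le A+\log(2\rho).$$
After $J$ epochs, $2\le W_{nJ,1}\le\alpha+S_{nJ}$. Hence $S_{nJ}\ge1$ and $\tau<nJ$.

None of $n$, $\rho$, and $\mu$ depends on $\alpha$. Therefore, at any relative rates,
$$\limsup_{k\to\infty,\ \alpha\to0}\frac{\mathfrak T_k^{\rm dr}(\alpha)}{A\log k}\le\frac G{\gamma(G-G_0)}.$$
Let $G\to\infty$, then $\gamma\uparrow c(m,r)$, and then $r\downarrow p$. □

## E TWO VERIFIERS AND A SINGLE CHANGE

*Proof of Proposition 2.* Work under $P_m$ and assume $\mathbb EN<\infty$. Use accounts 1 and 2 from (12), with $r=p-\varepsilon$. At step $t$, put $a_j=h_t/V_{t-1,j}\in[0,1/r)$. The conditional expected gain of $\log V_{t,j}$ is $\Gamma(a_j)$, where
$$\Gamma(a)=m\log(1+a(1-r))+(1-m)\log(1-ar).$$
The maximum of $\Gamma$ is $d(m,r)$, attained at $\lambda=(m-r)/[r(1-r)]$. We have $\Gamma''\le-(1-m)r^2$ and $r\lambda\ge m-p$.

Fix $\zeta\in(1,2)$ with $\zeta^4<1+(m-p)/2$. Call a step *efficient* if both $a_1$ and $a_2$ lie in $[\lambda/\zeta,\lambda\zeta]$. At an inefficient step, the two expected gains sum to at most $2d(m,r)-\eta$, where
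$$\eta=\tfrac12(1-m)(m-p)^2(1-1/\zeta)^2.$$
This constant does not depend on $\varepsilon$.

Before an efficient step, the ratio of account 1 to account 2 lies in $[\zeta^{-2},\zeta^2]$. If the two verdicts at that step are $(1,0)$, the ratio is multiplied by
$$\frac{1+a_1(1-r)}{1-a_2r}\ge1+a_1(1-r)+a_2r\ge1+\lambda/2>\zeta^4.$$
The next step must then be inefficient.

These verdicts have probability $\nu=m(1-m)$, independently of the past. Let $I$ count the inefficient steps up to $N$. Then $\nu\,\mathbb E(N-I)\le\mathbb EI+1$, so $\mathbb EI\ge\nu\,\mathbb EN/2-1$. Summing the expected gains and using $V_{N,j}\ge\varepsilon U$ gives
$$2\log\frac\varepsilon{2e\alpha}\le2d(m,r)\,\mathbb EN-\eta\,\mathbb EI\le\Big(2d(m,r)-\frac{\eta\nu}2\Big)\mathbb EN+\eta.$$
Let $\alpha\to0$ and then $\varepsilon\downarrow0$. We obtain
$$\liminf_{\alpha\to0}\mathfrak T_k^{\rm dr}(\alpha)/A\ge\frac1{d-\eta\nu/4}>\frac1d.$$
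The denominator is positive because $d\ge2(m-p)^2$. The last assertion follows from Proposition 1 and (4). □

*Proof of Proposition 3.* Put
$$\chi=\frac{q^2}m+\frac{(1-q)^2}{1-m}>1,\qquad b=\Big\lfloor\frac{\log k}{2\log\chi}\Big\rfloor,\qquad f(s)=P_m(N\le s).$$
Under $P^{s,j}$, the event $\{N=t\}$ is independent of $X_t$, and $P^{s,j}(N\le s)=f(s)$. Clause $j$ of (1) therefore reads
$$(p-q)\,P^{s,j}(s<N<\infty)\le\alpha+(m-p)f(s).\tag{16}$$

Let $Z_j$ be the likelihood ratio of $P^{s,j}$ to $P_m$ on the first $s+b$ outputs. Under $P_m$, the $Z_j$ are iid and nonnegative, with mean one and second moment $\chi^b\le\sqrt k$. Hence $\mathbb Ee^{-\theta Z_j}\le\exp(-\theta+\theta^2\sqrt k/2)$ for $\theta\ge0$. Taking $\theta=1/(2\sqrt k)$ shows that their average satisfies
$$P_m(\bar Z<1/2)\le e^{-\sqrt k/8}.$$
Consequently,
$$\frac1k\sum_jP^{s,j}(s<N\le s+b)=\mathbb E_{P_m}\big[\bar Z\,\mathbf 1\{s<N\le s+b\}\big]\ge\tfrac12\big[f(s+b)-f(s)-e^{-\sqrt k/8}\big].$$

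Combining this with (16) gives $f(s+b)\le\Lambda f(s)+\xi$, where
$$\Lambda=1+\frac{2(m-p)}{p-q},\qquad\xi=\frac{2\alpha}{p-q}+e^{-\sqrt k/8}.$$
Since $f(0)=0$, it follows that $f(ib)\le\xi\Lambda^i/(\Lambda-1)$. Take
$$i=\big\lfloor\log_\Lambda[(\Lambda-1)/(2\xi)]\big\rfloor.$$
Then $P_m(\tau\ge ib)\ge1/2$. For large $k$ and $A$, we have $i=\Omega(\min\{A,\sqrt k\})$ and $b=\Omega(\log k)$, which proves the claim. □
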